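# A Short Convergence Proof of the Gradient-Free Method for Heavily Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly stochastic zeroth-order gradient method (DSZOG) of Shi, Gao and Gu solves nonconvex problems with many black-box constraints through a minimax reformulation. Its convergence proof, like those of related momentum methods, couples several recursions, the hardest of which tracks the distance to the moving inner maximizer. In this paper, we give a proof that does not track this distance. The length of one projected step already bounds it, and these steps are short on average because the inner optimality gap starts at zero and is never negative. The original theorem is false as printed, as we show by examples. We prove the corrected theorem for a larger range of step sizes, and its iteration bound improves from $O(\kappa^6/\epsilon^4)$ to $O(\kappa^4/\epsilon^4)$.

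## 1. Introduction

Zeroth-order methods need only function values, so they apply when the objective and the constraints are black boxes. With very many constraints, even evaluating all of them in each iteration is expensive. Shi, Gao and Gu (2022), abbreviated SGG, therefore sample constraints from a distribution $p$ that is learned together with the model $w$. Their main result, Theorem 5.14, says that this method finds an $\epsilon$-stationary point of a penalized objective $g(w)=\max_p\mathcal L(w,p)$.

However, the proof is long. It derives recursions for $g(w_t)$, for two momentum errors, and for the distance $\|p_t-p^*(w_t)\|^2$ to the inner maximizer, and then substitutes them into one another. The distance recursion takes most of the work, because it must handle a relaxed projection, an inexact gradient and a moving target at once. Table 1 lists the closest analyses.

**Table 1.** Representative analyses of stochastic descent ascent.

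| Reference | Momentum | Adaptive step | Projection | Control of the inner error |
|---|---|---|---|---|
| Lin et al. (2020) | none | none | yes | distance recursion |
| Qiu et al. (2020) | $w,p$ | none | yes | distance recursion |
| Guo et al. (2021) | $w$ | $w$ | yes | distance recursion |
| SGG | $w,p$ | $w,p$ | yes | distance recursion |
| Yang et al. (2022) | none | none | no | gap in a weighted potential |
| This paper | $w,p$ | $w,p$ | yes | nonnegativity of the gap |

In this paper, we remove the distance recursion. We measure the momentum error on the whole segment between consecutive iterates. The mean value theorem then bounds the change of the gap $g-\mathcal L$ with no second-order remainder, and the sum of these changes is nonnegative. This yields a linear inequality between root-mean-square norms, which we insert into the ordinary descent inequality for $g$.

**Contributions.**

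1. We prove the convergence of DSZOG from two short lemmas and two telescoping sums, with no tracking recursion and no weighted Lyapunov function.
2. The step size for $p$ may be proportional to the momentum parameter $b$, rather than to $b^2$. We also allow the bias caused by Gaussian smoothing.
3. We identify three corrections that the printed theorem needs (Remark 5.7) and give a counterexample for each. The proof itself is Appendix A and does not use these examples.

## 2. Related Works

### 2.1. Momentum Methods for Minimax Problems

Lin et al. (2020) analyze descent ascent by tracking the inner maximizer. Qiu et al. (2020) do so with moving averages in both variables, for essentially the iteration of DSZOG without adaptive steps. Guo et al. (2021) use momentum and adaptive steps in $w$ only, and obtain $O(\kappa^3/\epsilon^4)$ for that different method. Our descent step for $g$ follows theirs, and their conditions already contain the ratio of the largest to the smallest step size.

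### 2.2. Gap Functions, Error Bounds and Small Gain

The ingredients of our proof are known separately. Yang et al. (2020; 2022) use the potential $g+\mathrm{const}\cdot(g-\mathcal L)$ for unconstrained inner problems under a Polyak–Łojasiewicz condition. In that setting, Huang et al. (2025) control the gap under variance-reduced momentum, and Ha (2026) shows that $\kappa^4/\epsilon^4$ is tight for plain stochastic descent ascent.

Lemma 5.5 is an inexact form of the classical projection error bound (Pang, 1987). Luo et al. (2020) also measure inner accuracy by a gradient mapping. We unroll the moving average as Cutkosky and Mehta (2020) do. Combining bounds on whole trajectories is the small-gain method, which Olshevsky and Gharesifard (2022) use for actor-critic. Our contribution is to combine these tools so that projection, momentum and adaptive steps need no recursion for the inner error.

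## 3. Preliminaries

### 3.1. Problem Setting

The problem is to minimize $f_0(w)=\frac1n\sum_{i=1}^n\ell_i(w)$ over $w\in\mathbb R^d$ subject to $f_j(w)\le0$ for $j=1,\dots,m$. All of these functions may be nonconvex. Norms of vectors are Euclidean.

### 3.2. Minimax Reformulation

Let $\phi_j=(\max\{f_j,0\})^2$ and $\beta,\lambda>0$. Let $\Delta^m$ be the probability simplex and $\mathcal P$ the projection onto it. SGG solve

$$\min_w\max_{p\in\Delta^m}\ \mathcal L(w,p)=f_0(w)+\beta\sum_{j=1}^mp_j\phi_j(w)-\frac\lambda2\|p\|^2. \tag{1}$$

We write $g(w)$ for the inner maximum and $p^*(w)$ for the maximizer.

## 4. The DSZOG Method

### 4.1. Doubly Stochastic Gradient Estimates

At $x_t=(w_t,p_t)$, the method draws fresh estimates $G_t$ of $\nabla_w\mathcal L(x_t)$ and $H_t$ of $\nabla_p\mathcal L(x_t)$. The first is a mini-batch average of

$$\frac{\ell_i(w_t+\mu u)-\ell_i(w_t)}{\mu}u+\beta\,\frac{\phi_j(w_t+\mu u)-\phi_j(w_t)}{\mu}u,$$

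with $i$ uniform, $j\sim p_t$ and $u$ standard Gaussian. The second averages $\beta m\phi_j(w_t)\mathbf e_j-\lambda p_t$ over uniform $j$. As in SGG, the analysis uses these estimates only through the assumptions in Section 5.

### 4.2. Momentum and Adaptive Step Size

Fix $a,b\in(0,1]$ and $c,\eta_w,\eta_p>0$. Given $w_1$, set $p_1=p^*(w_1)$, $z_w^1=G_1$ and $z_p^1=H_1$. For $t\ge1$,

$$
\begin{aligned}
\alpha_t&=\frac{\eta_w}{\sqrt{\|z_w^t\|}+c}, & w_{t+1}&=w_t-\alpha_tz_w^t,\\
\eta_t&=\frac{\eta_p}{\sqrt{\|z_p^t\|}+c}, & \hat p_{t+1}&=\mathcal P(p_t+\eta_tz_p^t),\qquad p_{t+1}=(1-a)p_t+a\hat p_{t+1},\\
z_w^{t+1}&=(1-b)z_w^t+bG_{t+1}, & z_p^{t+1}&=(1-b)z_p^t+bH_{t+1}.
\end{aligned}
$$

## 5. Convergence Analysis

This section states the assumptions and results. The proofs are in Appendix A.

### 5.1. Stationary Point

**Assumption 5.1.** $\mathcal L$ is continuously differentiable, and $\nabla\mathcal L$ is $L$-Lipschitz on $\mathbb R^d\times\Delta^m$. Each $\mathcal L(w,\cdot)$ is $\tau$-strongly concave with $L$-Lipschitz gradient on $\mathbb R^m$. The function $g$ is bounded below.

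This is implied by Assumption 5.1 of SGG. We ask for joint smoothness only over the simplex, since on all of $\mathbb R^{d+m}$ it would force every $\phi_j$ to be constant.

Put $\kappa=L/\tau\ge1$. We use two standard facts.

**(F1)** $\nabla g(w)=\nabla_w\mathcal L(w,p^*(w))$, and $\nabla g$ is $2\kappa L$-Lipschitz (Lin et al., 2020, Lemma 4.3). The formula is Danskin's theorem. The constant follows because $p^*$ is $\kappa$-Lipschitz, as one sees by adding the optimality conditions at two points.

**(F2)** For $0<\eta\le1/L$, the map $p\mapsto p+\eta\nabla_p\mathcal L(w,p)$ is $(1-\eta\tau)$-Lipschitz. For (1) this is immediate, since the map is $(1-\eta\lambda)p$ plus a constant and $\tau\le\lambda\le L$. For any other $\mathcal L$ satisfying Assumption 5.1, it is the gradient of a convex $(1-\eta\tau)$-smooth function (Nesterov, 2004, Theorem 2.1.5).

A point $w$ is $\epsilon$-stationary if $\|\nabla g(w)\|\le\epsilon$.

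### 5.2. Convergence Rate

**Assumption 5.2.** There are positive constants such that $c_{1,l}\le\alpha_t/\eta_w\le c_{1,u}$ and $c_{2,l}\le\eta_t/\eta_p\le c_{2,u}$ for all $t$.

This is Assumption 5.9 of SGG. We write $\rho_i=c_{i,u}/c_{i,l}$.

**Assumption 5.3.** Let $\mathbb E_t$ denote expectation given all samples drawn before $G_t,H_t$, and let $\zeta=\frac12\mu L(d+3)^{3/2}$. Then

$$
\begin{aligned}
\|\mathbb E_tG_t-\nabla_w\mathcal L(x_t)\|&\le\zeta, & \mathbb E_t\|G_t-\nabla_w\mathcal L(x_t)\|^2&\le\sigma_1^2,\\
\mathbb E_tH_t&=\nabla_p\mathcal L(x_t), & \mathbb E_t\|H_t-\nabla_p\mathcal L(x_t)\|^2&\le\sigma_2^2.
\end{aligned}
$$

Assumption 5.10 of SGG, as used in their proof, is the case where $G_t$ is unbiased. The quantity $\zeta$ bounds the bias of Gaussian smoothing (Nesterov and Spokoiny, 2017, Lemma 3).

Fix $T\ge1$. For a random sequence $X_1,\dots,X_T$, define the root-mean-square norm

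$$[X_t]=\Big(\frac1T\sum_{t=1}^T\mathbb E\|X_t\|^2\Big)^{1/2}.$$

It satisfies the triangle and Cauchy–Schwarz inequalities. Let $I_t$ be the segment from $x_t$ to $x_{t+1}$, and put

$$e_{1,t}=\max_{x\in I_t}\|z_w^t-\nabla_w\mathcal L(x)\|,\qquad e_{2,t}=\max_{x\in I_t}\|z_p^t-\nabla_p\mathcal L(x)\|,\qquad y_t=\frac{\hat p_{t+1}-p_t}{\eta_t}.$$

**Lemma 5.4. (Error of the moving averages.)** Under Assumptions 5.1–5.3, with $\nu=b+\frac1{bT}$,

$$[e_{1,t}]\le\sigma_1\sqrt\nu+\zeta+\frac Lb[x_{t+1}-x_t],\qquad [e_{2,t}]\le\sigma_2\sqrt\nu+\frac Lb[x_{t+1}-x_t].$$

**Lemma 5.5. (Error bound from one projection.)** Under Assumption 5.1, if $\eta_t\le1/L$, then $\langle z_p^t,y_t\rangle\ge\|y_t\|^2$, and every $(w,p)\in I_t$ satisfies

$$\|\nabla g(w)-\nabla_w\mathcal L(w,p)\|\le\kappa(\|y_t\|+e_{2,t}).$$

These two lemmas give the main theorem.

**Theorem 5.6.** Under Assumptions 5.1–5.3, suppose that

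$$\eta_pc_{2,u}\le\min\Big\{\frac1L,\frac b{9aL}\Big\},\qquad \eta_wc_{1,u}\le\frac{a\eta_pc_{2,l}}{10\kappa^2}. \tag{2}$$

Let $D=g(w_1)-\mathbb Eg(w_{T+1})$, which is at most $g(w_1)-\inf g$. Then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla g(w_t)\|^2\le\frac{2D}{T\eta_wc_{1,l}}+\rho_1\big(2\sigma_1^2+50\rho_2\kappa^2\sigma_2^2\big)\Big(b+\frac1{bT}\Big)+\rho_1\mu^2L^2(d+3)^3. \tag{3}$$

In particular, the left side is at most $\epsilon^2$ if, with $\epsilon_0=\epsilon/\sqrt{6\rho_1\rho_2}$,

$$\mu\le\frac{\epsilon_0}{L(d+3)^{3/2}},\quad b\le\min\Big\{\frac{\epsilon_0^2}{2\sigma_1^2},\frac{\epsilon_0^2}{64\kappa^2\sigma_2^2}\Big\},\quad T\ge\max\Big\{\frac{2D}{\epsilon_0^2\eta_wc_{1,l}},\frac{2\sigma_1^2}{\epsilon_0^2b},\frac{64\kappa^2\sigma_2^2}{\epsilon_0^2b}\Big\}. \tag{4}$$

**Remark 5.7. (Relation to the printed theorem.)** Theorem 5.14 of SGG assumes (4) with $\epsilon_0=\epsilon$, together with nine bounds on the step sizes. Three of these are

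$$\eta_pc_{2,l}\le\frac1{3L},\qquad \eta_pc_{2,l}\le\frac{\tau b^2}{32L^2a^2},\qquad \eta_w^2\le\frac{\tau^2a^2\eta_p^2c_{2,l}^2}{128L_g^2L^2c_{1,u}^2}. \tag{5}$$

Following their computations, we read the printed $c_{1,u}$ in the last bound as $c_{1,u}^2$, and the printed $g(w_T)$ as $\mathbb Eg(w_{T+1})$. Three further corrections are needed.

1. **The step-size ratios must appear.** Their proof replaces an adaptive step by its lower bound in front of inner products of unknown sign. Appendix B.1 shows that the conclusion can fail by an unbounded factor of order $\rho_1$. We do not know whether $\rho_2$ can be removed from (3).
2. **$L_g$ must control $p^*$.** SGG define $L_g$ as a Lipschitz constant of $g$ but use it as one of $p^*$. The assumptions justify this when $L_g\ge\kappa$, which is our reading. The literal reading fails (Appendix B.2). Appendix B.4 covers the case where a smaller constant for $p^*$ is assumed separately.
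3. **The upper bounds on $\eta_p$ need $c_{2,u}$ in place of $c_{2,l}$.** Otherwise $p_t$ can oscillate forever (Appendix B.3).

After these corrections, the product of the first two bounds in (5) gives $(a\eta_pc_{2,u}L)^2\le b^2/(96\kappa)<(b/9)^2$. The third gives the second half of (2), since $\sqrt{128}>10$. Thus (5) implies (2), and the other six bounds are not needed.

The last inequality in the proof of SGG is (3) with $\rho_1=\rho_2=1$ and with 64 in place of 50. They bound each of its six terms by $\epsilon^2$, so the factor 6 in $\epsilon_0$ is present in their argument too.

**Remark 5.8.** Regard $a$, $L$, $\sigma_i$, $g(w_1)-\inf g$ and the constants of Assumption 5.2 as fixed. Then $b=\Theta(\epsilon^2/\kappa^2)$, $\eta_p=\Theta(b)$ and $\eta_w=\Theta(b/\kappa^2)$ are admissible and give $T=O(\kappa^4/\epsilon^4)$. Remark 5.15 of SGG states $O(\kappa^6/\epsilon^4)$.

## 6. Conclusion

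In this paper, we proved the corrected convergence theorem for DSZOG without tracking the inner maximizer. One projection bounds the inner error by the step length, and the nonnegative gap bounds the average step length. The argument also permits larger step sizes and gives a better dependence on the condition number.

## A. Detailed Proofs

Assumption 5.2 bounds $z_w^t$ and $z_p^t$, so all norms below are finite.

### A.1. Proof of Lemma 5.4

Write $\nabla_t=\nabla_w\mathcal L(x_t)$ and $\xi_t=G_t-\nabla_t$. Then $z_w^1-\nabla_1=\xi_1$ and

$$z_w^{t+1}-\nabla_{t+1}=(1-b)(z_w^t-\nabla_t)-(1-b)(\nabla_{t+1}-\nabla_t)+b\xi_{t+1}.$$

Unroll this identity. Moving from $x_t$ to another point of $I_t$ changes the gradient by at most $L\|x_{t+1}-x_t\|$, which is the term $j=0$ in

$$e_{1,t}\le\Big\|\sum_{k=1}^t\omega_{t,k}\xi_k\Big\|+L\sum_{j=0}^{t-1}(1-b)^j\|x_{t-j+1}-x_{t-j}\|.$$

Here $\omega_{t,1}=(1-b)^{t-1}$, and $\omega_{t,k}=b(1-b)^{t-k}\le b$ for $k\ge2$. These weights sum to 1, so $\sum_k\omega_{t,k}^2\le(1-b)^{t-1}+b$. The average of this bound over $t\le T$ is at most $\nu$.

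Each $\xi_k$ is its conditional mean, of norm at most $\zeta$, plus a martingale difference with second moment at most $\sigma_1^2$. Martingale differences are orthogonal, so the first term has $[\,\cdot\,]$-norm at most $\zeta+\sigma_1\sqrt\nu$.

The second term combines delayed copies of the sequence $\|x_{t+1}-x_t\|$, padded with zeros, with total weight at most $L/b$. A delay does not increase $[\,\cdot\,]$, so the first claim follows. The same argument for $H_t$, with no bias, gives the second. ∎

### A.2. Proof of Lemma 5.5

Write $\eta=\eta_t$, $\hat p=\hat p_{t+1}$ and $p^*=p^*(w)$. The first claim is the projection inequality $\langle p_t+\eta z_p^t-\hat p,\ p_t-\hat p\rangle\le0$.

Optimality gives $p^*=\mathcal P(p^*+\eta\nabla_p\mathcal L(w,p^*))$. Since $\mathcal P$ is nonexpansive, (F2) yields

$$\|\hat p-p^*\|\le\|p_t+\eta z_p^t-p^*-\eta\nabla_p\mathcal L(w,p^*)\|\le\|p_t-p\|+\eta e_{2,t}+(1-\eta\tau)\|p-p^*\|.$$

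The point $p$ lies between $p_t$ and $\hat p$, so $\|p_t-p\|+\|p-\hat p\|=\eta\|y_t\|$. Therefore

$$\|p-p^*\|\le\|p-\hat p\|+\|\hat p-p^*\|\le\eta\|y_t\|+\eta e_{2,t}+(1-\eta\tau)\|p-p^*\|.$$

This says $\tau\|p-p^*\|\le\|y_t\|+e_{2,t}$. By (F1), $\|\nabla g(w)-\nabla_w\mathcal L(w,p)\|\le L\|p-p^*\|$, and the second claim follows. ∎

### A.3. Proof of Theorem 5.6

Put $s_t=w_{t+1}-w_t$ and $\gamma_t=a\eta_t$, so that $x_{t+1}-x_t=(s_t,\gamma_ty_t)$. Assumption 5.2 gives bounds $\alpha_l\le\alpha_t\le\alpha_u$ and $\gamma_l\le\gamma_t\le\gamma_u$ with ratios $\rho_1$ and $\rho_2$. In this notation, (2) gives

$$\eta_t\le1/L,\qquad \gamma_u\le b/(9L),\qquad \alpha_u\le\gamma_l/(10\kappa^2).$$

We measure the motion of $w$, the motion of $p$ and the error of $z_p$ by

$$U=\frac\kappa{\gamma_l}[s_t],\qquad Y=\big[\sqrt{\gamma_t/\gamma_l}\;y_t\big],\qquad F=\sqrt{\rho_2}\,[e_{2,t}].$$

Note that $[y_t]\le Y$ and $[\gamma_ty_t]\le\gamma_l\sqrt{\rho_2}\,Y$.

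**Step 1: Sum the changes of the gap.** Let $h(w,p)=g(w)-\mathcal L(w,p)$. By the mean value theorem and Lemma 5.5, for some $(w,p)\in I_t$,

$$
\begin{aligned}
h(x_{t+1})-h(x_t)&=\langle\nabla g(w)-\nabla_w\mathcal L(w,p),s_t\rangle-\gamma_t\langle\nabla_p\mathcal L(w,p),y_t\rangle\\
&\le\kappa(\|y_t\|+e_{2,t})\|s_t\|+\gamma_t\|y_t\|e_{2,t}-\gamma_t\|y_t\|^2.
\end{aligned}
$$

The left sides have a nonnegative sum, because $h(x_1)=0$ and $h(x_{T+1})\ge0$. Average over $t$, take expectations, apply Cauchy–Schwarz and divide by $\gamma_l$. This gives $Y(Y-F)\le U(Y+F)$. If $Y>F$, the right side is at most $2UY$. Hence in every case

$$Y\le F+2U. \tag{6}$$

**Step 2: Bound the error of the search direction.** Let $\Lambda=\sqrt{\rho_2}\,\frac Lb[x_{t+1}-x_t]$, $N_1=\sigma_1\sqrt\nu+\zeta$ and $N_2=\sigma_2\sqrt{\rho_2\nu}$. Lemma 5.4 gives

$$[e_{1,t}]\le N_1+\Lambda,\qquad F\le N_2+\Lambda.$$

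Since $[x_{t+1}-x_t]\le\gamma_l\sqrt{\rho_2}\,(U+Y)$ and $\rho_2\gamma_l=\gamma_u\le b/(9L)$, inequality (6) yields

$$9\Lambda\le U+Y\le3U+N_2+\Lambda,\qquad\text{so}\qquad 8\Lambda\le N_2+3U.$$

Now apply Lemma 5.5 at $x_t$, then (6), and finally $\kappa U\le[s_t]/(10\alpha_u)$:

$$
\begin{aligned}
[z_w^t-\nabla g(w_t)]&\le[e_{1,t}]+\kappa(Y+F)\le N_1+\kappa(2N_2+3\Lambda+2U)\\
&\le N_1+\tfrac{19}8\kappa N_2+\tfrac{25}8\kappa U\le\sigma_1\sqrt\nu+\zeta+\tfrac52\kappa N_2+\frac{[s_t]}{3\alpha_u}.
\end{aligned}
$$

Since $\frac12+\frac14+\frac18+\frac18=1$, Cauchy–Schwarz gives

$$[z_w^t-\nabla g(w_t)]^2\le2\sigma_1^2\nu+4\zeta^2+50\kappa^2N_2^2+\frac{8[s_t]^2}{9\alpha_u^2}. \tag{7}$$

**Step 3: Sum the changes of $g$.** By (F1), $g(w_{t+1})\le g(w_t)-\alpha_t\langle\nabla g(w_t),z_w^t\rangle+\kappa L\|s_t\|^2$. Using $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, we obtain

$$\alpha_t\|\nabla g(w_t)\|^2+\Big(\frac1{\alpha_t}-2\kappa L\Big)\|s_t\|^2\le2\big(g(w_t)-g(w_{t+1})\big)+\alpha_t\|z_w^t-\nabla g(w_t)\|^2.$$

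The step-size conditions give $2\kappa L\alpha_u\le1/45<1/9$. Averaging and taking expectations therefore yields

$$\alpha_l[\nabla g(w_t)]^2+\frac{8[s_t]^2}{9\alpha_u}\le\frac{2D}T+\alpha_u[z_w^t-\nabla g(w_t)]^2.$$

Insert (7). The terms in $[s_t]^2$ cancel, and division by $\alpha_l=\eta_wc_{1,l}$ gives (3). Under (4), each of the six terms in the expansion of (3) is at most $\rho_1\rho_2\epsilon_0^2=\epsilon^2/6$. ∎

## B. Additional Results on the Printed Statement

This appendix only supports Remark 5.7. Like the theorem, the examples concern estimates that are restricted only by the assumptions.

In B.1–B.3 we take $d=1$, $a=b=1$, $w_1=0$ and any fixed $c\in(0,1]$. Then $w_{t+1}=w_t-\eta_w\psi(G_t)$, where $\psi(z)=z/(\sqrt{|z|}+c)$ is odd, strictly increasing and Lipschitz. All estimates are unbiased and bounded. Also $g$ is bounded and Lipschitz, so every large $T$ is admissible.

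### B.1. Impact of the Ratio $\rho_1$

Take $m=\lambda=1$, $f_1\equiv-1$ and exact $H_t$. Then $g=f_0-\frac12$, and we may take $\rho_2=1$. For $M\ge200$, let $g'$ be smooth and 1-periodic, with

$$-M\le g'\le1,\qquad \int_0^1g'=0,\qquad \int_0^1(g')^2\ge M/2.$$

To obtain it, mollify the function that equals $-M$ on a fraction $1/(M+1)$ of the period and 1 elsewhere.

Let $G_t=g'(w_t)+\xi_t$, where the $\xi_t$ are independent and equal $-2$ with probability $0.99$ and $198$ otherwise. They have mean 0 and variance $\sigma_1^2=396$. The drift $v(w)=-\mathbb E\psi(g'(w)+\xi_1)$ is Lipschitz and satisfies

$$\tfrac13<\tfrac{0.99}2-0.01\sqrt{199}\le v\le\sqrt{M+2}.$$

Define

$$K=\frac{\int_0^1(g')^2/v}{\int_0^11/v}\ge\frac M{6\sqrt{M+2}},\qquad \Psi(w)=\int_0^w\frac{(g')^2-K}{v}.$$

Then $\Psi$ is periodic with Lipschitz derivative, so

$$\mathbb E\Psi(w_{t+1})-\mathbb E\Psi(w_t)=\eta_w\big(\mathbb Eg'(w_t)^2-K\big)+O(\eta_w^2).$$

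Summing gives $\frac1T\sum_t\mathbb Eg'(w_t)^2=K+O\big(\eta_w+\frac1{\eta_wT}\big)$ for fixed $M$.

For $\epsilon^2=792$, all printed conditions hold once $\mu,\eta_p,\eta_w$ are small and $T$ is large, even with corrections 2 and 3. Yet $K\to\infty$ as $M\to\infty$. We may take $\rho_1=1+\sqrt{M+2}/c$, so for fixed $c$ the loss is of order $\rho_1$.

### B.2. Impact of the Constant $L_g$

Here and in B.3, take exact gradients, $m=2$, $\beta=\lambda$, $\theta(w)=\frac14\sin w$ and $f_{1,2}=\sqrt{1\pm\theta}$. Write $p=(\frac12+r,\frac12-r)$. Then

$$\mathcal L=f_0+\lambda\big(\tfrac34+2r\theta-r^2\big)=g-\lambda(r-\theta)^2,\qquad g=f_0+\lambda\big(\tfrac34+\theta^2\big).$$

Moreover $r_1=0$, and $r_{t+1}$ is $r_t+\eta_t\lambda(\theta(w_t)-r_t)$ clipped to $|r|\le\frac12$.

Let $\lambda=1$, and choose $f_0$ so that $g(w)=-s^2\cos(w/s-1)$, where $0<s\le1$. This $g$ has Lipschitz constant $L_g=s$, while $L$, $\tau$ and the constants of Assumption 5.2 can be chosen independently of $s$. So the printed step bounds, even with correction 3, allow $\eta_p=s$ and a fixed small $\eta_w\le c$ for all small $s$. For $\epsilon=\delta s$, a lower bound on $T$ independent of $s$ suffices.

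Fix $T$ and let $s\to0$. By induction, $w_t=O(s)$, $r_t=O(s^2)$ and $w_t/s\to u_t$, where

$$u_1=0,\qquad u_{t+1}=u_t-\frac{\eta_w}c\Big(\sin(u_t-1)-\frac{u_t}8\Big).$$

This sequence increases to the first positive fixed point $u^*\in(1,2)$, at which $\sin(u^*-1)=u^*/8>1/8$. Choose $T$ large and then $s$ small. The average of $g'(w_t)^2$ then exceeds $s^2/64=\epsilon^2/(64\delta^2)$, and $\delta>0$ is arbitrary.

### B.3. Impact of the Constant $c_{2,u}$

Take $\lambda=100$, $f_0(w)=-100\cos(w-1)$ and $\eta_p=1$. The printed bounds on $\eta_p$ hold if the lower bound $c_{2,l}$ is chosen small enough. Since $\|z_p^t\|\le2\lambda$, we have $\eta_t\lambda\ge6$.

Let $\eta_w$ be small and put $\delta_t=|r_t-\theta(w_t)|$. The first step gives $\delta_2\ge\eta_w$, and each step changes $\theta(w_t)$ by at most $3\eta_w$. Until clipping occurs, $\delta_{t+1}\ge5\delta_t-3\eta_w\ge2\delta_t$ for $t\ge2$. So $|r_t|=\frac12$ after $O(\log(1/\eta_w))$ steps. From then on $r_t$ alternates between $\pm\frac12$, because $|\theta|\le\frac14$.

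Two consecutive steps now change $w$ by

$$-\eta_w\big(\psi(f_0'+\lambda\theta')+\psi(f_0'-\lambda\theta')\big)+O(\eta_w^2).$$

The sum in parentheses has the sign of $f_0'(w)=100\sin(w-1)$. Hence, for small enough $\eta_w$, the iterates eventually stay in any prescribed neighborhood of 1. But $g'(1)=\frac{100}{16}\sin2>5$, while exact gradients make every $\epsilon>0$ admissible.

### B.4. An Additional Assumption on $p^*$

SGG make no assumption on $p^*$. Suppose one adds that it is $L_g$-Lipschitz, possibly with $L_g<\kappa$. Then (3) holds under (5) with correction 3 and the bound $\alpha_u\le b/(\sqrt{128\rho_2}\,\kappa L)$. For $\rho_2=1$, this last bound is another of their nine. To exploit the added assumption we do use the distance, by a condensed form of their argument.

Put $u_t=p_t-p^*(w_t)$ and $v_t=\hat p_{t+1}-p_t$. Strong concavity at $p_t$ and at $p^*(w_t)$, together with smoothness, gives

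$$2\langle\nabla_p\mathcal L(x_t),u_t+v_t\rangle\le L\|v_t\|^2-\tau\|u_t\|^2-\tau\|u_t+v_t\|^2.$$

The projection inequality gives $\langle v_t,u_t+v_t\rangle\le\eta_t\langle z_p^t,u_t+v_t\rangle$. Thus $2\langle v_t,u_t+v_t\rangle\le\eta_t(L\|v_t\|^2-\tau\|u_t\|^2+e_{2,t}^2/\tau)$. Expanding the square,

$$\|u_t+av_t\|^2\le(1-\gamma_t\tau)\|u_t\|^2+\gamma_te_{2,t}^2/\tau-\tfrac a2\|v_t\|^2.$$

Also $\|u_{t+1}\|^2\le\|u_t+av_t\|^2+2L_g\|u_{t+1}\|\|s_t\|$. Sum the displayed inequality over $t\le T$ and this one over $t<T$. Since $u_1=0$,

$$\gamma_l\tau[u_t]^2+\tfrac a2[v_t]^2\le\gamma_u[e_{2,t}]^2/\tau+2L_g[u_t][s_t].$$

Set $X=L[u_t]$, $Q=\sqrt{\rho_2}\,\kappa La[v_t]/b$ and $W=[s_t]/(\sqrt{128}\,\alpha_u)$. The step bounds give $\kappa\Lambda\le W+Q$, and with Lemma 5.4 they give

$$X^2+16Q^2\le(\kappa N_2+W+Q)^2+2XW.$$

Hence $X-W+3Q\le\frac54\sqrt{(X-W)^2+16Q^2}\le\frac54(\kappa N_2+2W+Q)$, and so

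$$[z_w^t-\nabla g(w_t)]\le N_1+W+Q+X\le\sigma_1\sqrt\nu+\zeta+\tfrac54\kappa N_2+\frac{2[s_t]}{5\alpha_u}.$$

Square this using $\frac12+\frac14+\frac1{20}+\frac15=1$. The result implies (7) with $\frac45$ in place of $\frac89$. Since $2\kappa L\alpha_u\le\frac15$, Step 3 applies with the same replacement and gives (3). ∎
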